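# Non-parametric identification of a memoryless cascade with an additive disturbance: minimax rates up to logarithms

Claude

*Autonomous unpublished manuscript*

A cascade of two memoryless subsystems is identified when the signal between them carries an additive, bounded, zero-mean disturbance that is independent of the input and has an unknown distribution. For Lipschitz subsystems in dimension $p\ge2$, with no side input, a bounded disturbance density and signal densities bounded from below, the minimax rate for the optimal second submodel at a point is shown to be $n^{-1/p}$, up to logarithmic factors. The regressions and the regression inversion that define this submodel cannot be estimated faster than $n^{-1/(p+2)}$. The upper bound rests on an estimate of the disturbance distribution that requires no smoothness of that distribution.

## 1. Introduction and preliminaries

We study the cascade
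$$X=\Phi(U)+Z,\qquad Y=m(X)+Z', \tag{1.1}$$
where $U\in A=[0,1]^d$, $X\in R^p$ and $Y$ is scalar. The functions $\Phi$ and $m$ and all distributions are unknown. We observe $n$ independent copies of $(U,X,Y)$.

For $d=p$ and invertible $\Phi$, Greblicki and Krzyżak (1979) showed that the best cascade model in mean square has the submodels
$$M1:\ u\mapsto\Phi(u),\qquad M2:\ \xi\mapsto\Psi(\Phi^{-1}(\xi)),$$
where $\Psi(u)=E\{Y|U=u\}$. They admitted general disturbances, and also a side input to the second subsystem, which we hold fixed. They proved consistency of
$$\Psi_n(\Phi_n^+(\xi)), \tag{1.2}$$
where $\Phi_n$ and $\Psi_n$ are kernel estimates and the pseudo-inversion $\Phi_n^+(\xi)$ minimizes $\|\Phi_n(u)-\xi\|$. Our question is how accurately $M2$ can be identified by any procedure.

Fix $\alpha,\beta\in(0,1]$, $L\ge1$ and $\xi\in R^p$. Let $B=[-1,1]^p$, and let $\|\cdot\|$ be the euclidean norm. We use the following assumptions.

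**(a)** The density of $U$ is at least $1/L$ on $A$, and $\|\Phi(u)-\Phi(u')\|\le L\|u-u'\|^\alpha$.

**(b)** $Z$ is independent of $U$, $Z\in B$ and $EZ=0$.

**(c)** $|m|\le L$, $|m(x)-m(x')|\le L\|x-x'\|^\beta$, $E\{Z'|U,Z\}=0$ and $E\{Z'^2|U,Z\}\le L$.

**(d)** $Z$ has a density not exceeding $L$, and the density of $X$ is at least $1/L$ on $\xi+B$.

Let $P$ be the distribution of $Z$. By (b) and (c), $\Psi=\Theta\circ\Phi$, where
$$\Theta(\xi)=\int m(\xi+z)P(dz). \tag{1.3}$$
Thus $\Theta$ is the optimal second submodel, whether or not $\Phi$ is invertible. Put
$$\gamma=\min\{\alpha/d,\ 1/p,\ 1/2\}.$$
We shall show that, for sufficiently large $L$ and $n$,
$$c\left(n^{-\alpha/d}\log^{-3/2}n\right)^\beta\le\inf_{\Theta_n}\sup E|\Theta_n-\Theta(\xi)|\le C\left(n^{-\gamma}\log^{5/2}n\right)^\beta, \tag{1.4}$$
where the supremum is over systems satisfying (a)–(d). The powers of $n$ agree when $d\ge\alpha\max(p,2)$, and in particular whenever $d=p\ge2$.

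The main problem is to estimate $P$ at a finer resolution than that at which $\Phi$ can be estimated. We do so in the Wasserstein distance
$$W_1(P,P')=\sup\Big\{\int f\,d(P-P'):\ |f(z)-f(z')|\le\|z-z'\|\Big\}.$$
Under (a) and (b) alone, (1.4) with $\beta=1$ also holds for the risk $EW_1(P_n,P)$. To our knowledge, neither bound has been obtained before for either problem.

Throughout, $c,C,C_1,\dots$ are positive constants depending only on $d,p,\alpha,\beta,L$, and $n$ exceeds such a constant.

## 2. Limits of pseudo-inversion

We first fix the ingredients of our lower bounds. In them we translate $X$ so that $\xi=0$, take $U$ uniform and set $Z'=0$. For a fixed integer $\ell\ge3d/\alpha$, let $\phi$ be the probability density proportional to $\cos^{2\ell}(\pi z/2)$ on $[-1,1]$, and put $f_0(z)=\prod_{i=1}^p\phi(z_i)$.

Let $\Phi_0$ be a fixed Lipschitz map whose range comes within $1/4$ of every point of $B$. For $d=p$ we take $\Phi_0(u)=2u-(1,\dots,1)$. The first coordinate vector is denoted by $e_1$.

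**Remark 1**
If $\sup\|\Phi-\Phi_0\|\le1/4$ and the conditional density of $Z$ given $U$ lies between $f_0/2$ and $2f_0$, then (d) holds for large $L$. Indeed, for $x\in B$ the set $\{u:\|\Phi_0(u)-x\|\le1/2\}$ has measure bounded from below, and $f_0(x-\Phi(u))$ is bounded from below on this set.

In the rest of this section $d=p$, $\alpha=\beta=1$, and
$$\xi\in\Phi(A),\qquad \|u-u'\|\le L\|\Phi(u)-\Phi(u')\|. \tag{2.1}$$
The definition of $\Phi_n^+$ gives $\|\Phi(\Phi_n^+(\xi))-\xi\|\le2\sup\|\Phi_n-\Phi\|$. For Lipschitz $\Psi$, the error of (1.2) is therefore at most
$$\sup|\Psi_n-\Psi|+C\sup\|\Phi_n-\Phi\|.$$
For bounded signals and a suitable bandwidth this is of order $(\log n/n)^{1/(p+2)}$, the uniform rate of Stone (1982).

Okuno and Imaizumi (2021) showed, for $p=2$, that invertibility does not improve the exponent for estimating $\Phi$. Regression on an estimated covariate such as $\Phi_n(U)$ was examined by Mammen et al. (2012) and Wu et al. (2026). The expansion of Mammen et al. requires a twice differentiable second stage and a bandwidth larger than the error of $\Phi_n$.

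The next theorem is a standard two-point bound, included for comparison with (1.4).

**Theorem 1 (limits of the regression approach)**
Let $d=p$ and $\alpha=\beta=1$, let $L$ be sufficiently large, and let $u_0$ be the centre of $A$.

(i) Under (a)–(d) and (2.1), the minimax mean errors for $\Phi(u_0)$, $\Psi(u_0)$ and $\Phi^{-1}(\xi)$ are at least $cn^{-1/(p+2)}$.

(ii) The same bound holds for $\Psi(\Phi^{-1}(\xi))$ if independence in (b) is replaced by the conditions that $E\{Z|U\}=0$ and that $\Psi$ is $L$-Lipschitz.

*Proof.* Let $\rho=cn^{-1/(p+2)}$ and $b(u)=\max(\rho-\|u-u_0\|,0)$.

For (i), let $Z$ have density $f_0$, let $m(x)$ be $x_1$ truncated to $[-3,3]$, and compare $\Phi_0$ with $\Phi_0+be_1$. The three quantities change by $\rho$, $\rho$ and $\rho/3$.

For (ii), take $\Phi=\Phi_0$ and $m(x)=\min(x_1^2,4)$. Compare the conditional densities $f_0(z)$ and $f_0(z)\{1+b(u)(z_1^2-\mu)\}$, where $\mu=\int z^2\phi(z)dz$. Both have mean zero, and $\Psi(u)$ changes by $b(u)\int(z^2-\mu)^2\phi(z)dz$.

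In both cases the squared Hellinger distance for one observation is at most $C\int b^2\le C\rho^{p+2}$; in (i) this is because $\sqrt\phi$ is Lipschitz. For small $c$, the two sample distributions are thus within $1/2$ in total variation, and the assertions follow. □

Hence (1.2) is optimal, up to a logarithm, when the disturbance may depend on the input. Any polynomial improvement has to use independence.

## 3. Local estimate of the disturbance distribution

The distribution of regression errors is usually estimated from the residuals of a smoother. Akritas and Van Keilegom (2001) obtained the rate $n^{-1/2}$ for the distribution function, Efromovich (2005) treated the density, and Müller et al. (2009) treated multivariate inputs. These results assume smoothness of both the error density and the regression. Without smoothness of $P$, the immediate bound for the residuals is the error of the smoother, of order $n^{-\alpha/(2\alpha+d)}$.

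We shall instead choose residuals that look as independent of the inputs as possible. This principle is due to Manski (1983); see also Brown and Wegkamp (2002). We apply it in small cubes, separately at each resolution.

In Sections 3 and 4 only (a) and (b) are assumed. Decreasing $\alpha$ and increasing $L$ if necessary, we may suppose that
$$\gamma=\alpha/d\le\min(1/p,1/2). \tag{3.1}$$

For $0<\lambda\le1$, let $\Pi_\lambda$ be the space of real trigonometric polynomials on $R^p$ with integer frequency vectors of norm at most $1/\lambda$. Its dimension is at most $(3/\lambda)^p$. It is closed under shifts and directional derivatives, and Bernstein's inequality states that
$$\|\partial_vG\|_\infty\le\lambda^{-1}\|v\|\,\|G\|_\infty,\qquad G\in\Pi_\lambda. \tag{3.2}$$

A *dictionary* is a set $\mathcal G$ of at most $n^{3p}$ functions $g\in\Pi_\lambda$ with $|g|\le1$. For a finite signed measure $\nu$, put
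$$\|\nu\|_\lambda=\sup_{g\in\Pi_\lambda,\,|g|\le1}\Big|\int g\,d\nu\Big|,\qquad \|\nu\|_{\mathcal G}=\max_{g\in\mathcal G}\sup_x\Big|\int g(x+z)\nu(dz)\Big|.$$
Let $T_v\nu$ be the image of $\nu$ under $z\mapsto z+v$. Both seminorms are invariant under $T_v$, and $\|\nu\|_{\mathcal G}\le\|\nu\|_\lambda$. For a probability measure $\nu$, (3.2) gives
$$\|T_v\nu-\nu\|_\lambda\le\|v\|/\lambda. \tag{3.3}$$

The first lemma says that a small centred displacement which creates little dependence also creates little bias.

**Lemma 1**
Let $G\in\Pi_\lambda$, and let $D$ be a random vector with $ED=0$ and $\|D\|\le\lambda/p^2$. If $\|E\{D\,G(x+D)\}\|\le\varepsilon\lambda$ for all $x$, then
$$|EG(x+D)-G(x)|\le p^2\varepsilon\quad\text{for all }x.$$

*Proof.* Use an orthonormal basis in which the covariance of $D$ is diagonal, with entries $\sigma_i^2$. Put
$$H=\sum_{i,k}\sigma_i\sigma_k\|\partial_i\partial_kG\|_\infty.$$
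By Taylor's formula and the Cauchy–Schwarz inequality,
$$G(x+D)=G(x)+\sum_iD_i\partial_iG(x)+R,\qquad E|R|\le H/2. \tag{3.4}$$
Multiplying by $D_i$ and taking expectations, we get
$$\sigma_i^2\|\partial_iG\|_\infty\le\lambda\{\varepsilon+H/(2p^2)\}.$$
If $\sigma_i\ge\sigma_k$, then (3.2) yields
$$\sigma_i\sigma_k\|\partial_k\partial_iG\|_\infty\le\lambda^{-1}\sigma_i^2\|\partial_iG\|_\infty\le\varepsilon+H/(2p^2).$$
By symmetry this bounds each of the $p^2$ terms of $H$. Hence $H\le2p^2\varepsilon$, and the expectation of (3.4) gives the assertion. □

We now define the estimate. Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. Let $h$ be the smallest number of the form $2^{-k}$ with $nh^d\ge8L\log n$. With probability at least $1-2/n$, each of the first two parts has an input in every dyadic cube of side $h$.

We condition on inputs having this property; otherwise the estimate is arbitrary. From each of these two parts we retain only the first observation in every such cube. The retained disturbances are independent and have distribution $P$.

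Let $\kappa=4p^2L\sqrt d$. We consider all dyadic $r\ge h$ for which
$$\lambda=\kappa r^\alpha\le1,\qquad\text{and put}\qquad a=\lambda^{-1}h^\alpha\log n. \tag{3.5}$$
Note that $a\ge1/n$.

Fix one of the two parts and a dyadic cube $Q$ of side $r$. The cube contains $N=(r/h)^d$ retained observations $(u_j,X_j)$. Write $\operatorname{av}$ for the average over them, and put $\bar\Phi_Q=\operatorname{av}\Phi(u_j)$. Define sets of vector and scalar sequences by
$$\mathcal H=\{\varphi:\ \operatorname{av}\varphi_j=0,\ \|\varphi_j-\varphi_k\|\le L\|u_j-u_k\|^\alpha\},$$
$$\mathcal W=\{w:\ |w_j|\le1,\ |w_j-w_k|\le(\|u_j-u_k\|/r)^\alpha\}.$$
Every $\varphi\in\mathcal H$ satisfies $\|\varphi_j\|\le\lambda/(4p^2)$.

Given a dictionary $\mathcal G$, let $\widehat\varphi\in\mathcal H$ minimize
$$S(\varphi)=\sup\big\{|\operatorname{av}w_jg(x+X_j-\varphi_j)|:\ w\in\mathcal W,\ \operatorname{av}w_j=0,\ g\in\mathcal G,\ x\in R^p\big\}.$$
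Let $P_Q^{\mathcal G}$ be the empirical distribution of the residuals $X_j-\widehat\varphi_j$. Here and below we minimize continuous criteria over compact sets, so measurable minimizers exist.

**Theorem 2 (accuracy of $P_Q^{\mathcal G}$)**
Under (a), (b) and (3.1), for every fixed dictionary $\mathcal G$,
$$\|P_Q^{\mathcal G}-T_{\bar\Phi_Q}P\|_{\mathcal G}\le C_1a \tag{3.6}$$
with conditional probability at least $1-\exp(-\tfrac12\log^2n)$.

*Proof.* Put $\varphi_j^*=\Phi(u_j)-\bar\Phi_Q$, so that $\varphi^*\in\mathcal H$. With each $g\in\mathcal G$ associate the function $G(x)=Eg(x+\bar\Phi_Q+Z)$, which belongs to $\Pi_\lambda$. Let
$$\Delta=\sup\big|\operatorname{av}w_j\{g(x+X_j-\varphi_j)-G(x+\varphi_j^*-\varphi_j)\}\big|,$$
where the supremum is over $w\in\mathcal W$, $\varphi\in\mathcal H$, $g\in\mathcal G$ and $x$. For fixed arguments the summands are independent and centred.

Since the weights in $S$ have average zero, $S(\widehat\varphi)\le S(\varphi^*)\le\Delta$. Writing $D_j=\varphi_j^*-\widehat\varphi_j$, we obtain
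$$|\operatorname{av}w_jG(x+D_j)|\le2\Delta$$
for all $w\in\mathcal W$ of average zero. For any unit vector $e$, the weights $w_j=\langle e,D_j\rangle/\lambda$ are of this kind. Lemma 1, applied to the empirical distribution of the $D_j$, gives
$$|\operatorname{av}G(x+D_j)-G(x)|\le2p^2\Delta.$$
Taking $w\equiv1$ in the definition of $\Delta$, we see that the left side of (3.6) is at most $(1+2p^2)\Delta$.

It remains to bound $\Delta$. The functions $(j,z)\mapsto w_jg(x+\Phi(u_j)+z-\varphi_j)$ are bounded by one. Let $\mathcal E(\varepsilon)$ be the logarithm of their covering number in the supremum norm. Symmetrization and Dudley's entropy bound (Wainwright 2019, Chapters 4 and 5) give, for $0<\varepsilon_0\le1$,
$$E\Delta\le C\Big\{\varepsilon_0+N^{-1/2}\int_{\varepsilon_0}^1\sqrt{1+\mathcal E(\varepsilon)}\,d\varepsilon\Big\}.$$
Take $\varepsilon_0=(h/r)^\alpha=N^{-\gamma}$.

By (3.2), the functions above are Lipschitz in $w$, $\varphi/\lambda$ and $x/\lambda$. When $Q$ is rescaled to the unit cube, $w$ and the coordinates of $\varphi/\lambda$ are restrictions of functions in a fixed $\alpha$-Hölder ball. That ball has entropy at most $C\varepsilon^{-d/\alpha}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). The variable $x$ ranges over a torus. Consequently,
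$$\mathcal E(\varepsilon)\le C(\varepsilon^{-1/\gamma}+\log n),\qquad\varepsilon_0\le\varepsilon\le1.$$
As $\gamma\le1/2$, we have $N^{-1/2}\le\varepsilon_0$ and
$$N^{-1/2}\int_{\varepsilon_0}^1\varepsilon^{-1/(2\gamma)}d\varepsilon\le\varepsilon_0\log(1/\varepsilon_0).$$
Thus $E\Delta\le C\varepsilon_0\log n$.

Changing one disturbance changes $\Delta$ by at most $2/N$. By the bounded differences inequality, $\Delta$ exceeds $E\Delta+\varepsilon_0\log n$ with probability at most $\exp(-\frac12N\varepsilon_0^2\log^2n)$. Since $N\varepsilon_0^2\ge1$ and $\varepsilon_0\log n=\kappa a$, the theorem follows. □

## 4. Estimate of $P$

The local estimates are shifted by the unknown vectors $\bar\Phi_Q$. These cannot be estimated accurately enough one at a time, but their overall average can. We shall therefore align the local estimates with one another and prescribe the average of the shifts. The idea is akin to phase unwrapping (Itoh 1982).

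Alignment determines the differences of the shifts only up to approximate periods of $P$. The following lemma shows that this ambiguity does no harm.

**Lemma 2**
Let $G\in\Pi_\lambda$ and $\omega(v)=\|G(\cdot+v)-G\|_\infty$. Let $v_1,\dots,v_K\in R^p$ satisfy $\omega(v_i-v_j)\le\varepsilon$ for all $i,j$. Suppose that the graph joining $v_i$ and $v_j$ whenever $\|v_i-v_j\|\le\lambda$ is connected. Then, for every $v$ in the convex hull of these points,
$$\omega(v-v_1)\le5(p+1)^2\varepsilon.$$

*Proof.* The function $\omega$ is even and subadditive. If $\|y\|\le\lambda$, Taylor's formula and (3.2) give
$$\|\partial_yG\|_\infty\le\omega(y)+\tfrac12\|\partial_y^2G\|_\infty\le\omega(y)+\tfrac12\|\partial_yG\|_\infty.$$
Hence $\omega(ty)\le2\omega(y)$ for $0\le t\le1$. Let $\Gamma$ be the union of the vertices and edge segments of the graph. It follows that
$$\omega(y-y')\le5\varepsilon,\qquad y,y'\in\Gamma. \tag{4.1}$$

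We use the theorem of Stromquist and Woodall (1985): given $k$ non-atomic probability measures on $[0,1]$ and $t\in[0,1]$, there is a union of at most $k$ intervals that has measure $t$ under each of them.

Let $\chi:[0,1]\to\Gamma$ be a piecewise linear path from $v_1$ to $v_j$. Apply the theorem to Lebesgue measure and to the $p$ measures with densities proportional to $b+\chi_i'$, where $b>\max_i\|\chi_i'\|_\infty$. We obtain a union $I$ of at most $p+1$ intervals with
$$\int_I\chi'=t(v_j-v_1).$$
Thus $t(v_j-v_1)$ is a sum of at most $p+1$ differences of points of $\Gamma$. By (4.1), $\omega(t(v_j-v_1))\le5(p+1)\varepsilon$.

By Carathéodory's theorem, $v-v_1$ is a sum of at most $p+1$ vectors of the form $t(v_j-v_1)$ with $t\in[0,1]$. □

**Theorem 3 (rate of convergence of $\widehat P_n$)**
There is an estimate $\widehat P_n$, supported on $B$, such that for every system satisfying (a) and (b),
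$$EW_1(\widehat P_n,P)\le Cn^{-\gamma}\log^{5/2}n.$$
If $P$ is known to have a density not exceeding $L$, then $\widehat P_n$ can be chosen to have such a density.

*Proof.* In Steps 1 and 2 we fix a resolution (3.5). The number of cubes $Q$ is $K=r^{-d}$, and $K\ge\lambda^{-p}$ by (3.1).

*Step 1: estimating $P$ up to a shift.* We choose test functions in the manner of Yatracos (1985) and compare candidates by a majority of blocks, as in Lugosi and Mendelson (2020).

By the volume bound in finite dimension, the probability measures on $B$ have a $1/n$-net $\mathcal N$ in $\|\cdot\|_\lambda$ with
$$|\mathcal N|\le(3n)^{(3/\lambda)^p}\le(3n)^{3^pK}.$$
For $P',P''\in\mathcal N$, form a dictionary $\mathcal G(P',P'')$ as follows. For each $v$ in a $\lambda/n$-net of the torus, include one function attaining $\|T_vP'-P''\|_\lambda$. At most $(Cn/\lambda)^p\le n^{3p}$ functions are needed. By (3.3) and shift invariance, for all $v,v'$,
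$$\|T_vP'-T_{v'}P''\|_\lambda\le\|T_vP'-T_{v'}P''\|_{\mathcal G(P',P'')}+2/n. \tag{4.2}$$

Use the first part of the sample. Call a cube *accurate* for $\mathcal G$ if (3.6) holds. Different cubes are independent. The probability that, for some pair $(P',P'')$, at least half of the cubes are inaccurate is therefore at most
$$|\mathcal N|^2\,2^K\exp(-\tfrac14K\log^2n)\le n^{-2}.$$
We exclude this event.

Let $\operatorname{med}$ of a list be the least $y$ such that more than half of its entries are at most $y$. Choose $\widetilde P$ to minimize, over $P'\in\mathcal N$,
$$\max_{P''\in\mathcal N}\ \operatorname*{med}_Q\ \min_v\|P_Q^{\mathcal G}-T_vP'\|_{\mathcal G},\qquad\mathcal G=\mathcal G(P',P'').$$
Let $P^*\in\mathcal N$ be within $1/n$ of $P$. The criterion is at most $C_1a+1/n$ at $P^*$, and hence also at $\widetilde P$.

Take $\mathcal G=\mathcal G(\widetilde P,P^*)$. Two majorities intersect, so some accurate cube satisfies $\|P_Q^{\mathcal G}-T_v\widetilde P\|_{\mathcal G}\le C_1a+1/n$ for some $v$. For this cube,
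$$\|T_v\widetilde P-T_{\bar\Phi_Q}P^*\|_{\mathcal G}\le2C_1a+2/n.$$
By (4.2), there is a vector $v_0$ with
$$\|T_{v_0}\widetilde P-P\|_\lambda\le Ca. \tag{4.3}$$

*Step 2: removing the shift.* Condition on the first part, put $\mathcal G=\mathcal G(\widetilde P,\widetilde P)$, and use the second part. Let $\bar X$ and $\bar Z$ be averages over all its $h^{-d}$ retained observations. By Theorem 2 and Hoeffding's inequality, with probability at least $1-n^{-2}$ all cubes are accurate and
$$\|\bar Z\|\le\sqrt p\,h^{d/2}\log n\le\sqrt p\,\lambda a. \tag{4.4}$$

Consider families of vectors $b_Q\in R^p$ such that
$$K^{-1}\sum_Qb_Q=\bar X,\qquad\|b_Q-b_{Q'}\|\le\lambda/2\ \text{ for cubes with a common face}.$$
Among them choose one minimizing
$$\max_{Q,Q'}\|T_{-b_Q}P_Q^{\mathcal G}-T_{-b_{Q'}}P_{Q'}^{\mathcal G}\|_{\mathcal G},$$
where the maximum is over all pairs of cubes.

For neighbouring cubes, $\|\bar\Phi_Q-\bar\Phi_{Q'}\|\le2L\sqrt d\,r^\alpha\le\lambda/2$. The family $\bar\Phi_Q+\bar Z$ is therefore admissible, and the minimum is at most $2C_1a$.

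Put $v_Q=\bar\Phi_Q-b_Q$. These vectors have average $-\bar Z$, neighbouring ones are within $\lambda$ of each other, and
$$\|T_{v_Q}P-T_{v_{Q'}}P\|_{\mathcal G}\le4C_1a\quad\text{for all }Q,Q'.$$
Fix a cube $Q$. Applying Lemma 2 to $G(x)=Eg(x+Z)$ for each $g\in\mathcal G$, we get
$$\|T_{v_Q}P-T_{-\bar Z}P\|_{\mathcal G}\le Ca.$$
Together with (3.3), (3.6) and (4.4), this shows that $P^\circ=T_{-b_Q}P_Q^{\mathcal G}$ satisfies $\|P^\circ-P\|_{\mathcal G}\le Ca$.

Let $\widehat v$ minimize $\|T_v\widetilde P-P^\circ\|_{\mathcal G}$, and put $P_\lambda=T_{\widehat v}\widetilde P$. Comparison with $v_0$ gives $\|T_{\widehat v}\widetilde P-T_{v_0}\widetilde P\|_{\mathcal G}\le Ca$. By (4.2) and (4.3),
$$\lambda\|P_\lambda-P\|_\lambda\le Ch^\alpha\log n. \tag{4.5}$$

*Step 3: combining the resolutions.* List the values (3.5) as $\lambda_0>\dots>\lambda_J$. We have $\lambda_0>1/2$, $\lambda_{k-1}\le2\lambda_k$, $\lambda_J=\kappa h^\alpha$ and $J\le C\log n$.

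Let $\widehat P_n$ minimize $\max_k\lambda_k\|P'-P_{\lambda_k}\|_{\lambda_k}$ over probability measures $P'$ on $B$. For the second assertion, minimize only over those with density at most $L$. Outside an event of probability $C/n$, (4.5) holds for all $k$, and so
$$\lambda_k\|\widehat P_n-P\|_{\lambda_k}\le Ch^\alpha\log n.$$

A 1-Lipschitz function $f$ on $B$ with $f(0)=0$ extends to a 1-Lipschitz function on the torus of period $2\pi$. By Jackson's theorem, there are $f_k\in\Pi_{\lambda_k}$ with $\|f-f_k\|_\infty\le C\lambda_k$. Set $f_{-1}=0$. Then $f_k-f_{k-1}$ belongs to $\Pi_{\lambda_k}$ and is bounded by $C\lambda_k$. Summing over $k$, we obtain
$$W_1(\widehat P_n,P)\le C\lambda_J+C\sum_{k=0}^J\lambda_k\|\widehat P_n-P\|_{\lambda_k}\le Ch^\alpha\log^2n.$$
Finally, $h^\alpha\le C(\log n/n)^\gamma$ with $\gamma\le1/2$, and $W_1\le2\sqrt p$ on the exceptional event. □

## 5. Submodel $M2$

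We estimate (1.3) by integrating an estimate of $m$ against $\widehat P_n$. With a known $m$ and ordinary residuals, this would be the smearing estimate of Duan (1983).

Divide $\xi+B$ into equal cubes of side $s$, where $8L\log n\le ns^p\le C\log n$. On each cube let $m_n$ equal the output $Y$ of the first observation, in the third part of the sample, whose $X$ falls in that cube. Put $m_n=0$ on empty cubes. Define
$$\widehat\Theta_n(\xi)=\int m_n(\xi+z)\widehat P_n(dz), \tag{5.1}$$
using the version of $\widehat P_n$ with a bounded density.

**Theorem 4 (rate of convergence of $\widehat\Theta_n$)**
Under (a)–(d),
$$E|\widehat\Theta_n(\xi)-\Theta(\xi)|\le C\left(n^{-\gamma}\log^{5/2}n\right)^\beta.$$

*Proof.* Condition on the first two parts and on the pairs $(U,Z)$ of the third. The conditional variance of (5.1) is at most $L$ times the sum of the squared $\widehat P_n$-masses of the shifted cubes, hence at most $Cs^p$.

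If no cube is empty, the conditional mean differs from $\int m(\xi+z)\widehat P_n(dz)$ by at most $Cs^\beta$. By (d), some cube is empty with probability at most $C/n$, and the difference is then at most $2L$.

By an optimal coupling and Jensen's inequality,
$$\Big|\int m(\xi+z)(\widehat P_n-P)(dz)\Big|\le LW_1(\widehat P_n,P)^\beta.$$
The risk is therefore at most
$$C\big\{s^{p/2}+s^\beta+n^{-1}+(EW_1(\widehat P_n,P))^\beta\big\}.$$
Theorem 3 and the inequality $\gamma\le\min(1/p,1/2)$ give the result. □

## 6. Lower bound

Lower bounds for the noise variance are obtained by hiding a random regression in the noise. Shen et al. (2020) did this for a random design by matching moments within small clusters of inputs, and we borrow their use of clusters. For the variance, unusually close pairs of inputs are informative. The minimax rate for $\alpha\le1$ is $\max(n^{-1/2},n^{-4\alpha/(d+4\alpha)})$; see Aronow and Lopatto (2026).

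Our problem is harder when $d>2\alpha$. We place a fine oscillation in the disturbance density and show that no cluster reveals its position relative to the mean of the disturbance.

**Theorem 5 (lower bounds for $\Theta$ and $P$)**
Let $L$ be sufficiently large in terms of $d,p,\alpha$, and put $\delta_n=n^{-\alpha/d}\log^{-3/2}n$. For all estimates $\Theta_n$ and $P_n$,
$$\sup E|\Theta_n-\Theta(\xi)|\ge c\,\delta_n^\beta,\qquad\sup EW_1(P_n,P)\ge c\,\delta_n,$$
where the suprema are over systems satisfying (a)–(d). If $d=p$ and $\alpha=1$, the bounds remain valid under the additional condition (2.1).

*Proof.* We use $\phi$, $f_0$, $\Phi_0$ and the conventions of Section 2. Put
$$r=1/\lceil4(e^3n)^{1/d}\rceil,\qquad\tau=c_1r^\alpha/\sqrt{\log n},$$
where $c_1$ is small. Let $t$ be the least multiple of $\pi$ with $t^2\tau^2\ge2^{d+3}\log^2n$. Then $1/t$ is of order $\delta_n$.

*The two hypotheses.* Define
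$$f_\pm(z)=f_0(z)\left(1\pm\tfrac12\cos tz_1\right),\qquad m(x)=t^{-\beta}\cos tx_1.$$
On $[-1,1]$, $\phi$ is a trigonometric polynomial of degree $\ell$ in $\pi z$. For large $n$ it is orthogonal to $\cos tz$ and $\cos2tz$. Hence $f_\pm$ are even probability densities, and the corresponding submodels and distributions satisfy
$$\Theta_\pm(0)=\pm t^{-\beta}/4,\qquad W_1(P_+,P_-)\ge1/(2t). \tag{6.1}$$
The function $m$ satisfies (c).

Let $\Lambda_j$, $j\in\{0,\dots,1/r\}^d$, be the tensor-product hat functions of the grid of mesh $r$. They sum to one on $A$, and at most $2^d$ of them are non-zero at any point. Under both hypotheses take
$$\Phi=\Phi_0+De_1,\qquad D=\sum_j\zeta_j\Lambda_j,$$
with independent $\zeta_j\sim N(0,\tau^2)$.

With probability tending to one, $\max|\zeta_j|\le3c_1r^\alpha$. For small $c_1$, this implies $|D|\le1/4$ and
$$|D(u)-D(u')|\le Cc_1r^\alpha\min(1,\|u-u'\|/r)\le\|u-u'\|^\alpha.$$
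By Remark 1, (a)–(d) then hold. If $d=p$ and $\alpha=1$, we also have $\|\Phi(u)-\Phi(u')\|\ge\|u-u'\|$. Moreover, $\Phi$ vanishes somewhere on the line through the centre of $A$ in the direction $e_1$, so (2.1) holds.

Conditioning the prior on this event changes the sample distributions by $o(1)$ in total variation. In view of (6.1), it suffices to prove that the two unconditioned mixtures are at total variation distance $o(1)$.

*Clusters.* Join two inputs if their distance in the maximum norm is at most $2r$, and call the connected components clusters. Since $n(4r)^d\le e^{-3}$, counting spanning trees bounds the probability of a cluster with at least $k$ points by
$$\binom nk k^{k-2}(4r)^{d(k-1)}\le ne^{3-2k}.$$
Thus, with probability tending to one, every cluster has at most $\log n$ points. Fix such inputs.

Different clusters involve disjoint sets of coefficients $\zeta_j$, so they are independent under both mixtures. The output $Y=m(X)$ adds no information. The last $p-1$ coordinates of $X$ are independent of the first and have the same distribution under both hypotheses. It remains to compare the first coordinates.

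*One cluster.* Consider a cluster of $k\le\log n$ points, involving $k'\le2^dk$ coefficients. Their average $s$ is normal with mean zero and variance $\sigma^2=\tau^2/k'$, and it is independent of the differences $\zeta_j-s$. Condition on these differences. Because the hat functions sum to one, $D(U_i)=s+D_i'$ with fixed $D_i'$.

After a fixed translation, the first coordinates in the cluster have density
$$q_\pm(y)=E_s\Big\{F(y,s)\prod_{i=1}^k\Big(1\pm\tfrac12\cos t(y_i-s)\Big)\Big\},\qquad F(y,s)=\prod_{i=1}^k\phi(y_i-s).$$
Only products of an odd number of cosines remain in $q_+-q_-$. When they are written as exponentials, every term has frequency $\nu t$ in $s$ with $\nu$ odd, and hence non-zero. The moduli of the coefficients sum to at most $2(3/2)^k\le2\sqrt n$. Therefore
$$\int|q_+-q_-|\le2\sqrt n\,\sup_{|\nu|\ge1}\int\big|E_s\{F(y,s)e^{\mathrm i\nu ts}\}\big|\,dy. \tag{6.2}$$

The density $\phi$ has $\ell$ continuous derivatives on the line, so $\int|\partial_s^jF(y,s)|dy\le(Ck)^j$ for $j\le\ell$. Expand $F$ at $s=0$ up to degree $\ell-1$. The remainder contributes at most $C(k\sigma)^\ell$ to the integral on the right of (6.2). For the polynomial terms, differentiation of the normal characteristic function gives
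$$|E\{s^je^{\mathrm i\nu ts}\}|\le C\sigma^je^{-t^2\sigma^2/4},\qquad j<\ell,\quad|\nu|\ge1.$$
As $k\sigma\le1$, that integral is at most
$$C\{e^{-t^2\sigma^2/4}+(\tau\log n)^\ell\}\le Cn^{-2},$$
by the choice of $t$ and because $\ell\ge3d/\alpha$.

Each cluster thus contributes at most $Cn^{-3/2}$ to the total variation distance. There are at most $n$ clusters, so the conditional distance is at most $Cn^{-1/2}$. No test can distinguish the two hypotheses with error probabilities summing to less than $1-o(1)$, and (6.1) gives both bounds. □

**Remark 2**
The two hypotheses share the input distribution and the function $m$, and $Y$ is observed without noise. The lower bound comes entirely from ignorance of the first subsystem and its disturbance.

## 7. Final remarks

For Lipschitz subsystems with $d=p\ge2$, independence of the additive disturbance improves the best rate for $M2$ from $n^{-1/(p+2)}$ to $n^{-1/p}$, and no further, apart from logarithms. The second submodel can thus be identified polynomially faster than the first. For $d=p=1$, Theorem 4 gives $n^{-1/2}\log^{5/2}n$ in the Lipschitz case. This is again optimal up to logarithms, as a constant $m$ with normal $Z'$ shows.

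The logarithmic factors in (1.4) do not match, and the exponent for $M2$ is not determined in general when $d<\alpha\max(p,2)$. We have not treated smoothness greater than one or a varying side input. Our estimate uses $\alpha$ and $L$ and searches over large sets; we do not know whether its rate can be attained in polynomial time.
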